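# Large Data Sets, Streams and an Almost Linear Memory Bound for Learning Near-Optimal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to select a Bayesian network structure from a data set of $N$ tuples that is read sequentially, in worst-case order.

The main result is that for every $\delta>0$ there is an $\epsilon>0$ with the following property. For infinitely many $N$, a randomized algorithm that makes $p$ passes and minimizes the negative logarithm of the Cooper-Herskovits score within a factor $1+\epsilon$ needs $N^{1-\delta}/p$ bits, even when there are only $O(\log N)$ binary attributes. The same holds for the MDL score and, under a suitable logarithmic bound on the number of parents, for conditional entropy. Such a data set can be stored in $O(N\log N)$ bits, and any single structure can be scored to the same accuracy in two passes with polylogarithmic memory.

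## 1. Introduction

A *Bayesian network structure* (BNS) is a directed acyclic graph whose nodes are the attributes of a data set. It describes a factorization of their joint distribution in which each attribute is conditioned on its parents. Structures are usually selected by optimizing a score. Three standard choices are the Cooper-Herskovits (CH) score (Cooper and Herskovits 1992), the minimum description length (MDL) score (Lam and Bacchus 1994), and the total entropy of the nodes conditioned on their parents.

Baraty and Simovici (2010) regarded the CH score as impractical for large data sets. They estimated the size at which conditional entropy approximates it with a small relative error. Behind this substitution lies a more basic question. If a small relative error is acceptable, can a structure be learned from a large data set without keeping the data set? NP-hardness (Chickering 1996) concerns running time and does not answer this. Earlier work follows three lines.

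The first line designs learners with limited memory. They keep counts for a frontier of candidate structures (Friedman and Goldszmidt 1997) or work on a subsample (Hulten and Domingos 2002). The sample sizes known to guarantee a good structure grow exponentially with the number of parents (Friedman and Yakhini 1996).

The second line treats structures fixed in advance. The entropy of a stream can be estimated in polylogarithmic space, however many distinct values it contains (Chakrabarti, Cormode, and McGregor 2010). A given network can be evaluated on a stream (McGregor and Vu 2015), and its parameters can be maintained over distributed streams (Zhang, Tirthapura, and Cormode 2018). One might hope that such sketches also make the search for a structure cheap.

The third line proves lower bounds. Frequency moments of a projection that is named after a single pass need space exponential in the number of attributes (Cormode, Dickens, and Woodruff 2021). Those statistics, unlike entropy per tuple, can be changed drastically by a tiny fraction of the data. Dagan and Shamir (2018) bound the memory needed to detect correlations that are polynomially small. We know of no earlier bound for structure learning at constant relative error that is superpolynomial in the number of attributes and in $\log N$.

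We show that, in the worst case, nearly linear memory is necessary (Theorem 12). For every $\delta>0$ and a sufficiently small constant relative error, the product of passes and memory is at least $N^{1-\delta}$ for infinitely many $N$, with $O(\log N)$ binary attributes. The bound is unconditional, allows unlimited running time, and survives if an ordering of the attributes is supplied. For the CH and MDL scores it holds when the number of parents is unrestricted. For all three scores it holds under a suitable logarithmic limit on that number, so substituting entropy for the CH score does not remove the obstacle.

The proof hides a slight preference for even parity in the blocks of one partition among many. Parities of hidden blocks were used for one-pass bounds by Verbin and Yu (2011), and were converted into numerical gaps through alternating binomial sums by Li and Woodruff (2016). Our main tool is a multi-pass bound in which the hidden partition is specified by only $O(\log N)$ bits, few enough to be named by a parent set.

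Section 2 defines the scores and gives two upper bounds. Section 3 proves the communication bound. It is applied to estimating scores in Section 4 and to learning in Section 5. Section 6 discusses limitations.

## 2. Scores of Structures and Their Computation on Streams

Let $\mathcal D$ be a sequence of $N\ge2$ tuples over binary attributes $A_1,\dots,A_n$. A set $S$ of attributes generates the partition $\pi^S$, whose blocks consist of the tuples that agree on $S$. For $A\notin S$, let $N_j$ be the size of the $j$th block, and let $n_{j0},n_{j1}$ count the two values of $A$ in it. Entropies use natural logarithms. Define

$$\mathsf h(A|S)=\sum_{j}\sum_{k=0}^1 n_{jk}\ln\frac{N_j}{n_{jk}},\qquad \mathsf{ch}(A|S)=\sum_j\ln\frac{(N_j+1)!}{n_{j0}!\,n_{j1}!},$$

$$\mathsf{mdl}(A|S)=\mathsf h(A|S)+2^{|S|-1}\ln N .$$

Thus $\mathsf h(A|S)$ is $N$ times the entropy of $\pi^A$ conditioned on $\pi^S$. The number $\mathsf{ch}(A|S)$ is the negative logarithm of the CH factor of $A$ under uniform parameter priors.

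**Definition 1** Fix one of these three functions and call it $\mathsf{cost}$. The cost of a structure $\mathcal B$ is $\sum_i\mathsf{cost}(A_i|\mathsf{Par}_{\mathcal B}(A_i))$. A member of a set of candidate structures is *$\epsilon$-optimal* if its cost is at most $1+\epsilon$ times the least cost of a candidate. □

A structure *conforms* to the list $A_1,\dots,A_n$ if every parent precedes its child. The complete structure always minimizes $\mathsf h$, so this cost is of interest only when the number of parents is limited.

**Definition 2** A *$p$-pass algorithm with memory $M$* reads $\mathcal D$ from beginning to end $p$ times and keeps $M$ bits between consecutive tuples. It computes its answer from the final content of its memory. It knows $N$ and $n$, and has free access to random bits and unlimited time. It must succeed on every input with probability at least $2/3$. □

**Lemma 3** *(a) Inserting a tuple into a data set with fewer than $N$ tuples increases $\mathsf h(A|S)$ and $\mathsf{ch}(A|S)$ by amounts in $[0,1+\ln N]$. These amounts depend only on the numbers $N_j$ and $n_{jk}$ of tuples already present that agree with it on $S$ and on $S\cup\{A\}$. For $\mathsf{ch}$ the amount is $\ln\frac{N_j+2}{n_{jk}+1}$.*

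*(b) If $q\ge2^{|S|}$, then $\mathsf h(A|S)\le\mathsf{ch}(A|S)\le\mathsf h(A|S)+q\ln(1+N/q)$.*

**Proof.** The increment of $\mathsf{ch}$ is immediate. That of $\mathsf h$ is $\psi(N_j)-\psi(n_{jk})$, where $\psi(x)=(x+1)\ln(x+1)-x\ln x$ is increasing and lies in $[0,1+\ln(x+1)]$.

For (b), the term of block $j$ in $\mathsf{ch}$ equals $-\ln\int_0^1x^{n_{j0}}(1-x)^{n_{j1}}dx$. Replacing the integrand by its maximum gives the lower bound. The same term equals $\ln\binom{N_j}{n_{j0}}+\ln(N_j+1)$, whose first summand is at most the term of block $j$ in $\mathsf h$. Concavity of the logarithm gives the upper bound. □

We use three standard facts. First, if a function of $r$ independent variables changes by at most $c$ when one variable changes, then it deviates from its mean by $x$ or more with probability at most $2e^{-2x^2/(rc^2)}$ (McDiarmid 1989).

Second, a bit $y$ with *bias* $b=E(-1)^y$ satisfies

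$$b^2/2\le\ln2-H(y)\le b^2. \tag{1}$$

Third, if the tuples are drawn independently from a distribution $P$, then

$$|E\,\mathsf h(A|S)-N H_P(A|S)|\le2^{|S|+1}. \tag{2}$$

Indeed, on $q$ points the expected empirical entropy falls short of the true entropy by the expected Kullback-Leibler divergence. This is at most the expected $\chi^2$ divergence, which is at most $(q-1)/N$.

The next theorem uses known sampling techniques (Alon, Matias, and Szegedy 1999; Chakrabarti, Cormode, and McGregor 2010). It provides the scale against which the lower bounds should be read.

**Theorem 4** *Let $0<\epsilon\le1$. For each of the three costs, two passes suffice*

*(a) to estimate the cost of a given structure with relative error $\epsilon$, using $O(\epsilon^{-2}n^2\log^2N)$ bits;*

*(b) to find an $\epsilon$-optimal structure among those with at most $m$ parents per node, using $2^m\,\mathrm{poly}(n,\log N,1/\epsilon)$ bits.*

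**Proof.** The first pass runs the majority vote algorithm (Boyer and Moore 1991). It yields a tuple $t^*$ such that every other tuple has frequency at most $1/2$. Call the $N'$ members of $\mathcal D$ that differ from $t^*$ *ordinary*. By the chain rule, the cost of every structure is at least $N$ times the entropy of the full tuples, and hence at least $N'\ln2$. The MDL penalty is known in advance, so we consider only $\mathsf h$ and $\mathsf{ch}$.

(a) Imagine inserting the copies of $t^*$ first, followed by the ordinary tuples in reverse order of arrival. The contribution of the copies of $t^*$ is determined by their number. In the second pass, choose an ordinary tuple by reservoir sampling and maintain $2n$ counters over the later tuples. By Lemma 3(a), this determines the increment of the chosen tuple, which lies in $[0,\Lambda]$ with $\Lambda=n(1+\ln N)$.

Multiplying the increment by $N'$ gives an unbiased estimate of the remaining cost. Its variance is at most $N'\Lambda\cdot\mathsf{cost}\le2\Lambda\cdot\mathsf{cost}^2$. Averaging $O(\Lambda/\epsilon^2)$ independent estimates proves (a).

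(b) Let $Q=2^{m+1}$ and $r=\lceil c(Q+n)n^2\epsilon^{-2}\ln^2N\rceil$, where $c$ is a large constant. Store the first $r$ ordinary tuples and also draw $r$ independent samples of ordinary tuples. If $N'\le r$, all costs are known exactly.

Otherwise, estimate from the samples the block sizes of every partition generated by at most $m+1$ attributes, rounding to integers. An empirical distribution on $Q$ points has expected $\ell_1$ error at most $\sqrt{Q/r}$. By McDiarmid's inequality and a union bound, with probability $2/3$ every estimated vector of sizes has $\ell_1$ error $O(N'\sqrt{(Q+n)/r}+Q)$.

A unit change in $x$ changes $x\ln x$ by $O(\ln N)$. Hence, for large $c$, each $\mathsf h(A|S)$ is known within $\epsilon N'/(20n)$. By Lemma 3(b), $\mathsf{ch}-\mathsf h$ is equally small. The cost of every candidate is thus known with relative error $\epsilon/6$, and we output the candidate with the least estimate. □

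## 3. Hidden Alignments

Let $L\ge4$ be even, let $k\ge1$, and let $Z$ be an abelian group with $K$ elements. There are $L$ players. Player $j$ holds bits $y_j(a,z)$ for $1\le a\le k$ and $z\in Z$.

**Definition 5** Choose $s=(s_1,\dots,s_L)$ uniformly from $Z^L$, without revealing it to the players. For $1\le a\le k$ and $i\in Z$, the bits

$$y_1(a,i+s_1),\dots,y_L(a,i+s_L)$$

form a *hidden block*. Given $s$, the hidden blocks are independent. In the *null world* each is uniform. In the *planted world* each is uniform among the strings of even parity with probability $(1-1/L)^L\ge1/4$, and is uniform among all strings otherwise. □

The first lemma is a form of the area theorem of coding theory (Ashikhmin, Kramer, and ten Brink 2004). For a random $y\in\{0,1\}^U$, an index $u\in U$ and a set $F\subseteq U$, let $\beta(u,F)$ be the mean square of the bias of $y(u)$ conditioned on the bits indexed by $F\setminus\{u\}$.

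**Lemma 6** *Suppose that $H(y)=|U|\ln2-\Delta$. If $F$ contains each index independently with probability $1-1/L$, then $\sum_uE_F\,\beta(u,F)\le2L\Delta$.*

**Proof.** Let $F_x$ contain each index independently with probability $x$, and put

$$G(x)=\sum_uE_{F_x}\big[\ln2-H\big(y(u)\mid y|_{F_x\setminus\{u\}}\big)\big].$$

Order the indices by independent uniform times in $[0,1]$. The chain rule in this order gives $\Delta=\int_0^1G(x)\,dx$. The function $G$ is nonnegative and nondecreasing, so $G(1-1/L)\le L\Delta$. Now apply (1). □

A *protocol* lets the players write on a common board in any number of rounds, using shared random bits.

**Theorem 7** *Consider a protocol that has at most $2^C$ transcripts for each value of its random bits. The joint laws of $s$, the random bits and the transcript in the two worlds have total variation distance at most*

$$2^{-C}+\sqrt{2\xi},\qquad\text{where }\ \xi=kK\left(\frac{3LC}{K}\right)^{L/2}.$$

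**Proof.** We may fix the random bits. Let $U=\{1,\dots,k\}\times Z$, with $Z$ acting on the second coordinate. Choose $F_1,\dots,F_L\subseteq U$ as in Lemma 6, independently of each other and of $s$. Put

$$V=\{u\in U: u+s_j\in F_j\text{ for all }j\}.$$

The planted world is obtained by drawing the *secret* $(s,F_1,\dots,F_L)$ and then conditioning uniform inputs on even parity in the blocks indexed by $V$. In the null world the secret is independent of the inputs, and hence of the transcript.

The transcripts of null probability below $2^{-2C}$ have total null probability at most $2^{-C}$. Fix any other transcript $\tau$. The inputs that produce $\tau$ form a product set. Therefore, in the null world conditioned on $\tau$, the strings $y_1,\dots,y_L$ are independent, and each has entropy at least $|U|\ln2-2C\ln2$. Let $\beta_j$ refer to this conditional law of $y_j$.

Fix the secret, and define $W,W'\in\{0,1\}^V$ by

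$$W(u)=\bigoplus_{j\le L/2}y_j(u+s_j),\qquad W'(u)=\bigoplus_{j>L/2}y_j(u+s_j).$$

These two strings are independent. We show that each is nearly uniform for a typical secret.

For $u\in V$, reveal the bits of $y_j$ indexed by $F_j\setminus\{u+s_j\}$, for every $j\le L/2$. This determines all coordinates of $W$ except $W(u)$. By independence, the conditional bias of $W(u)$ is the product of the conditional biases of its $L/2$ summands, and its mean square is the product of their mean squares. The chain rule and (1) give

$$|V|\ln2-H(W)\le\sum_{u\in U}\ \prod_{j\le L/2}\beta_j(u+s_j,F_j). \tag{3}$$

Now average over the secret. For fixed $u$, the factors in (3) are independent, because the pairs $(s_j,F_j)$ are. The index $u+s_j$ is uniform on $K$ elements of $U$. By Lemma 6, each factor has mean at most $4LC\ln2/K\le3LC/K$. So the mean of (3) is at most $\xi$.

Let $\eta$ and $\eta'$ be the total variation distances of $W$ and $W'$ from the uniform distribution. By Pinsker's inequality and concavity, $\eta$ has mean at most $\sqrt{\xi/2}$. The same holds for $\eta'$.

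The planted world conditions on the event $W=W'$, which is exponentially unlikely. We handle this by the device that bounds separation distance by variation distance (Aldous and Diaconis 1987). Let $f,f'$ be the densities of $W,W'$ with respect to the uniform distribution. By Bayes' rule,

$$\frac{P_{\rm planted}(\tau\mid\text{secret})}{P_{\rm null}(\tau)}=2^{|V|}P_{\rm null}(W=W'\mid\tau,\text{secret})=2^{-|V|}\sum_x f(x)f'(x).$$

Since $ff'\ge1-(1-f)_+-(1-f')_+$, this ratio is at least $1-\eta-\eta'$. The total variation distance between the laws of the secret and the transcript is the null expectation of the positive part of one minus the ratio. It is therefore at most $2^{-C}+2\sqrt{\xi/2}$. □

**Corollary 8** *Let a stream consist of $L$ consecutive segments, the $j$th determined by $y_j$ and shared random bits. Run on it a $p$-pass algorithm with memory $M\ge1$. Suppose that an event determined by $s$, the random bits and the final memory has probabilities in the two worlds that differ by at least $1/4$. Then*

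$$pM\ge\frac{K}{3L^2\,(64kK)^{2/L}}.$$

**Proof.** The players simulate the algorithm by writing its memory on the board after each segment. Thus $C=LpM\ge4$. Theorem 7 gives $\sqrt{2\xi}\ge3/16$, so $\xi\ge1/64$. □

## 4. Estimating the Memory Needed to Score an Arbitrary Parent Set

We now arrange for every alignment $s$ to be named by a set of columns. Let $Z=(\{0,1\}^w)^d$ with bitwise addition, so that $K=2^{wd}$. The components $z_1,\dots,z_d$ of $z\in Z$ are its *digits*.

**Definition 9** The *core table* has $LK$ rows $(j,z)$, where $1\le j\le L$ and $z\in Z$. It has two kinds of columns.

- For each digit $b$ and each $\sigma\in(\{0,1\}^w)^L$, the *position column* $X_{b,\sigma}$ has value $z_b+\sigma_j$.
- For $1\le a\le k$, the *label column* $Y_a$ has value $y_j(a,z)$.

For $s'\in Z^L$, let $\mathcal X(s')$ consist of the $d$ columns $X_{b,\sigma}$ in which $\sigma$ lists the $b$th digits of $s'_1,\dots,s'_L$. □

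The projection of row $(j,z)$ on $\mathcal X(s')$ is $z+s'_j$. So $\mathcal X(s')$ partitions the rows into the $K$ classes $\{(j,i+s'_j):1\le j\le L\}$, for $i\in Z$.

Call $s'$ *equivalent* to $s$ if $s'_j+s_j$ does not depend on $j$. In that case the classes carry the hidden blocks. Otherwise no class contains a whole hidden block, and the $L$ values of $Y_a$ in any one class are independent and uniform in both worlds.

**Lemma 10** *Consider a block of $L$ tuples, with $L$ even. Its expected contribution to $\mathsf h$, and also to $\mathsf{ch}$, is strictly smaller when its labels are uniform among the strings of even parity than when they are uniform among all strings.*

**Proof.** If $J$ labels equal one, the contribution is a constant minus $G(J)+G(L-J)$. Here $G(x)=x\ln x$ for $\mathsf h$, and $G(x)=\ln\Gamma(x+1)$ for $\mathsf{ch}$. Conditioning on even parity multiplies the probability of $J$ by $1+(-1)^J$. The decrease in the mean is therefore

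$$2^{1-L}\sum_{J=0}^L(-1)^J\binom LJG(J).$$

The sum is an $L$th finite difference, so it equals $G^{(L)}(x)$ for some $x\in(0,L)$. The two derivatives are $(L-2)!\,x^{1-L}$ and $(L-1)!\sum_{l\ge1}(x+l)^{-L}$. Both are positive. □

**Theorem 11** *For every $\delta\in(0,1)$ there is an $\epsilon>0$ such that the following holds for infinitely many $N$, with $n=O(\log N)$ binary attributes. Suppose that an algorithm makes $p$ passes with memory $M$, is then given a set $S$, and estimates $\mathsf h(A_n|S)$ within $\epsilon N$. Then $pM\ge N^{1-\delta}$. The same is true for $\mathsf{ch}(A_n|S)$.*

**Proof.** Take an even $L\ge4/\delta$, put $w=k=1$, and let $d\to\infty$. Stream the core table player by player, with $A_n=Y_1$. Then $N=LK$ and $n=d2^L+1$.

Ask for $S=\mathcal X(s)$. The cost is a sum of $K$ independent bounded terms. By Lemma 10, its means in the two worlds differ by at least $cN$, where $c>0$ depends only on $L$. For $\epsilon=c/3$, compare the estimate with the midpoint of these means. The resulting event has probabilities that differ by at least $1/3-o(1)$. Corollary 8 gives $pM=\Omega(N^{1-2/L})$. □

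## 5. Estimating the Memory Needed to Learn a Structure

A learner need not estimate any prescribed score, so Theorem 11 does not yet apply to it. The main result closes this gap.

**Theorem 12** *For every $\delta\in(0,1)$ there is an $\epsilon>0$ with the following property. For each of the costs $\mathsf h$, $\mathsf{ch}$ and $\mathsf{mdl}$ there are infinitely many $N$, with associated numbers $n=\Theta(\log N)$ and $m=(1-o(1))\log_2N$, such that*

$$pM\ge N^{1-\delta}$$

*for every $p$-pass algorithm with memory $M$ that, given $N$ tuples over $n$ binary attributes, finds an $\epsilon$-optimal structure among those with at most $m$ parents per node.*

*For $\mathsf{ch}$ and $\mathsf{mdl}$ the same bound holds when the number of parents is unrestricted. All these statements remain true if the candidates must conform to the list $A_1,\dots,A_n$.*

In the core table, one additional parent can separate the players and so improve on the hidden partition. We prevent this by encoding the columns with noise, using the coset coding of Ozarow and Wyner (1984). Any additional information will then bring enough noise to shatter the blocks.

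For a binary linear code and a set $I$ of coordinates, let $\mathrm{rk}(I)$ be the dimension of the projection of the code on $I$.

**Lemma 13** *For every $L\ge200$ there is an $\alpha\in(0,1/8]$ such that, for all large $t$ and $g=\lfloor\alpha t\rfloor$, some binary linear code of dimension $t$ and length $(L+1)t$ has the following properties:*

*(a) if $\mathrm{rk}(I)<2g$, then $|I|=\mathrm{rk}(I)$;*

*(b) if $\mathrm{rk}(I)<t$, then $|I|\le\frac23L\,\mathrm{rk}(I)$.*

**Proof.** Put $\ell=(L+1)t$ and choose a uniform $t\times\ell$ generator matrix. We exclude three events, each of probability tending to zero.

The first is a dependency among at most $2g$ columns. Its probability is at most $2^{-t}\sum_{i\le2g}\binom\ell i$, which tends to zero if $\alpha$ is small. Excluding it gives (a), and also (b) for ranks below $2g$.

The second is that some set of at most $0.9t$ columns spans $2g$ further columns. Its probability is at most $3^\ell2^{-0.2tg}$. Excluding it gives $|I|<\mathrm{rk}(I)+2g\le2\,\mathrm{rk}(I)$ for ranks between $2g$ and $0.9t$.

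The third is that a nonzero message has a codeword of weight below $0.45\ell$. By Hoeffding's inequality, its probability is at most $2^te^{-\ell/200}$. Once it is excluded, the code has dimension $t$. Moreover, if $0.9t<\mathrm{rk}(I)<t$, then a nonzero codeword vanishes on $I$, and so $|I|\le0.55\ell\le0.6Lt\le\frac23L\,\mathrm{rk}(I)$. □

The parameters are chosen in the order of Table 1. Those listed before $d$ are constants that depend only on $\delta$. All asymptotic statements refer to $d\to\infty$.

**Table 1: Parameters of the Construction**

| Symbol | Value |
|---|---|
| $L$ | an even integer, at least $\max(200,4/\delta)$ |
| $\gamma$ | the decrease for $\mathsf h$ in Lemma 10, divided by $4L$ |
| $t,\ g$ | as in Lemma 13, with $t$ large |
| $w,\ \epsilon$ | $w=Lt$ and $\epsilon=\gamma/(4(t+1))$ |
| $d,\ K$ | $d\to\infty$ and $K=2^{wd}$ |
| $n_X,\ k$ | $n_X=d\,2^{wL}(w+t)$ and $k=\lceil4n_X/\gamma\rceil$ |
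| $n,\ m$ | $n=n_X+k(t+1)$ and $m=d(w+t)+t$ |
| $T$ | $2^{(d+1)t+g}$ for $\mathsf h$ and $\mathsf{ch}$; $d$ times this for $\mathsf{mdl}$ |
| $N$ | $LKT$ |

These choices give $n=\Theta(\log N)$, $m=(1-o(1))\log_2N$ and $N=K^{1+1/L+o(1)}$.

Each column of the core table is replaced by a *field* of binary attributes. For a position column the field has $w+t$ attributes, and the $2^w$ values of the column are identified with the cosets of the code of Lemma 13. For a label column the field has $t+1$ attributes, and the two values are identified with the cosets of the even-weight code. That code has $\mathrm{rk}(I)=\min(|I|,t)$. The position fields come first in the list of attributes.

Let $P$ be the following distribution on tuples. Choose a row of the core table uniformly, and fill each field independently with a uniform member of the coset that the row prescribes. The data set consists of $N$ independent draws from $P$, sorted by player.

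The chosen rows, and the random codewords added to fixed coset representatives, can be taken from the shared random bits. Each player can then produce the corresponding segment, as Corollary 8 requires.

Fix an attribute $A$ in the field of $Y_a$ and a set $S$ with $A\notin S$. Let the *noise* $\omega(S)$ be the sum, over all fields, of the rank of the part $I$ of $S$ in that field. On such a part, a row prescribes one of the $2^{|I|-\mathrm{rk}(I)}$ cosets of the projected code.

Put two rows in the same *class* if they prescribe the same projected cosets in all fields. There are at most $2^{|S|-\omega(S)}$ classes. They do not depend on the labels in $Y_a$, since $S$ omits $A$. The projection of a tuple on $S$ determines the class of its row. Given the class, this projection is uniform on $2^{\omega(S)}$ values and independent of the row.

We use four terms for the set $S$. It is

- *keyed* if it contains the other $t$ attributes of the field of $A$;
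- *noisy* if $\omega(S)\ge(d+1)t+2g$;
- *aligned with $s'$* if the position fields that it contains entirely are exactly those of $\mathcal X(s')$;
- *correct* if it is aligned with some $s'$ equivalent to $s$.

**Lemma 14** *Let $S$ be keyed, and suppose that $S$ is not noisy or that $|S|\le m$. Then either there are at most $K/2$ classes, or $S$ is aligned with some $s'$ and its classes are those of $\mathcal X(s')$.*

**Proof.** If $S$ is noisy and $|S|\le m$, there are at most $2^{m-\omega(S)}\le K2^{-2g}$ classes. Suppose then that $S$ is not noisy.

Let $\omega_b$ be the total rank of $S$ in the fields of digit $b$. Let $e$ be the number of label fields contained entirely in $S$. The field of $A$ contributes $t$ to the noise, so

$$\sum_{b=1}^d(\omega_b-t)+et<2g\le t/4. \tag{4}$$

Call digit $b$ *poor* if $\omega_b<5t/4$ and $S$ has rank below $t$ in each of its fields. By Lemma 13(b), $S$ contains at most $\frac23L\omega_b\le5w/6$ attributes of a poor digit. Every other digit has $\omega_b\ge t$.

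Suppose that there are $f\ge1$ poor digits. Then (4) gives $e\le f$. For a fixed player, the cosets prescribed in the fields of one digit take at most $2^w$ joint values, and at most $2^{5w/6}$ if the digit is poor. An incomplete label field does not separate rows. Hence the number of classes is at most $LK2^{f(1-w/6)}\le K/2$.

Suppose that no digit is poor. Then (4) gives $e=0$ and $t\le\omega_b<t+2g$ for all $b$. So each digit has one field in which $S$ has rank $t$, and $S$ has rank below $2g$ in its other fields. By Lemma 13(a), those other fields do not separate rows.

The field of rank $t$ distinguishes $2^{|I|-t}$ cosets, which is at most $2^{w-1}$ unless the field is complete. Thus there are at most $K/2$ classes unless all $d$ of these fields are complete. That is the second alternative. □

For a class $\kappa$ with $c_\kappa$ rows, let $H_\kappa$ be the entropy of $Y_a$ on a uniform row of $\kappa$. Define

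$$\phi(\kappa)=c_\kappa(\ln2-H_\kappa),\qquad\Phi(S)=\frac1{LK}\sum_\kappa\phi(\kappa).$$

If $S$ is keyed, then $A$ is the label plus a known parity. Otherwise $A$ is uniform and independent of the projection on $S$. Therefore

$$H_P(A|S)=\begin{cases}\ln2-\Phi(S)&\text{if $S$ is keyed,}\\ \ln2&\text{otherwise.}\end{cases} \tag{5}$$

Let $\Phi_0$ be the mean of $\phi(\kappa)/L$ for a class with $L$ independent uniform labels. By (1), $\Phi_0\ge1/(2L)$.

**Lemma 15** *If $t$ is large enough, the following holds in the planted world with probability $1-o(1)$. For every attribute $A$ of a label field and every $S$ with $A\notin S$, subject to $|S|\le m$ when the cost is $\mathsf h$:*

*(a) if $S$ is not keyed, then $\mathsf{cost}(A|S)\ge N(\ln2-\epsilon)$;*

*(b) if $S$ is keyed and not correct, then $\mathsf{cost}(A|S)\ge N(\ln2-\Phi_0-\epsilon)$;*

*(c) if $S$ consists of the other attributes of the field of $A$ and the fields of $\mathcal X(s)$, then $\mathsf{cost}(A|S)\le N(\ln2-\Phi_0-\gamma+\epsilon)$.*

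**Proof.** *Randomness of the sample.* Fix the core table. There are at most $n2^n=N^{O(1)}$ pairs $(A,S)$. By Lemma 3(a) and McDiarmid's inequality, with probability $1-o(1)$ all their costs are within $N^{3/4}$ of their expectations. It suffices to bound these expectations.

The ratio $N/2^m$ equals $L2^g$ for $\mathsf h$ and $\mathsf{ch}$, and $dL2^g$ for $\mathsf{mdl}$. Also $\ln N=O(dLt)$. By (2) and Lemma 3(b), for $|S|\le m$ the expected cost differs from $NH_P(A|S)$ by $O(t2^{-g})N$, where the constant depends only on $L$. Since $g=\lfloor\alpha t\rfloor$, we can choose $t$ so that $2^{-g/2}\le1/(2L)$ and

$$|E\,\mathsf{cost}(A|S)-NH_P(A|S)|\le\epsilon N/2\qquad\text{for }|S|\le m. \tag{6}$$

For $\mathsf{ch}$ and $\mathsf{mdl}$ we also have, for every $S$,

$$E\,\mathsf{cost}(A|S)\ge NH_P(A|S). \tag{7}$$

For $\mathsf{mdl}$, this holds because the penalty exceeds the error in (2). For $\mathsf{ch}$ it is Gibbs' inequality: given the projections of all tuples on $S$, Lemma 3(a) shows that $e^{-\mathsf{ch}}$ is a probability distribution on the values of $A$.

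*Randomness of the labels.* Fix $s$ and all label columns except $Y_a$. This fixes the classes. A bar will denote the mean over the labels in $Y_a$. These labels are uniform and pairwise independent, so (1) gives

$$\bar\phi(\kappa)\le1. \tag{8}$$

The labels form $K$ independent hidden blocks. By Lemma 3(a), changing one block changes $\Phi(S)$ by at most $(1+\ln(LK))/K$. The same is true of

$$\Psi(S)=\frac1{LK}\sum_\kappa\min\{\phi(\kappa),\,c_\kappa^22^{-g}\}.$$

By McDiarmid's inequality and a union bound, with probability $1-o(1)$ all the numbers $\Phi(S)$ and $\Psi(S)$ are within $K^{-1/4}$ of their means. Assume this from now on.

Part (a) follows from (5), (6) and (7). In part (c) we have $|S|=m$, and Lemma 10 gives $\bar\Phi(S)\ge\Phi_0+\gamma$. So (c) follows from (5) and (6).

For part (b), suppose first that Lemma 14 applies. If there are at most $K/2$ classes, then $\bar\Phi(S)\le1/(2L)\le\Phi_0$ by (8). Otherwise the classes are those of $\mathcal X(s')$ with $s'$ not equivalent to $s$, and $\bar\Phi(S)=\Phi_0$. In both cases (b) follows from (5), (6) and (7). Only noisy keyed sets under $\mathsf{mdl}$ and $\mathsf{ch}$ remain.

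*Noisy sets under $\mathsf{mdl}$.* By (8) and the bound on the number of classes,

$$N\bar\Phi(S)\le T2^{|S|-\omega(S)}\le d\,2^{|S|}.$$

Since $\ln N\ge dw\ln2$, the penalty exceeds $(d+2)2^{|S|}$. By (2) and (5), the expected cost is at least $N(\ln2-o(1))$.

*Noisy sets under $\mathsf{ch}$.* Every block of $\pi^S$ comes from a single class. Define the *saving* of a class $\kappa$ as $\ln2$ times the number of tuples drawn from it, minus the contribution of its blocks to $\mathsf{ch}$. We bound the expected saving in two ways.

The expected number of tuples drawn from $\kappa$ is $c_\kappa T$. Gibbs' inequality, applied to the blocks of $\kappa$ alone, bounds the expected saving by $T\phi(\kappa)$.

On the other hand, by Lemma 3(a) each inserted tuple saves

$$\ln\frac{2(n_{jk}+1)}{N_j+2}\le\ln(n_{jk}+1)\le N_j.$$

So the saving is at most the number of pairs of tuples from $\kappa$ that agree on $S$. Its expectation is therefore at most $(c_\kappa T)^22^{-\omega(S)}\le Tc_\kappa^22^{-g}$.

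Together, the two bounds give $E\,\mathsf{ch}(A|S)\ge N(\ln2-\Psi(S))$. By (8) and the inequality $\min\{1,x^2\}\le x$,

$$\bar\Psi(S)\le\frac1{LK}\sum_\kappa c_\kappa2^{-g/2}=2^{-g/2}\le\Phi_0 .$$

This completes the proof of (b). □

**Proof of Theorem 12.** Consider the planted world and assume the conclusion of Lemma 15. Put $B=(t+1)\ln2-\Phi_0$.

Let $\mathcal B^*$ give the last attribute of each label field the parents described in Lemma 15(c), and give no parents to any other attribute. It conforms to the list of attributes and has at most $m$ parents per node. So it is a candidate in every version of the theorem.

A node without parents costs at most $N(\ln2+\epsilon)\le N$ for large $N$. Since $(t+1)\epsilon=\gamma/4$ and $n_X\le k\gamma/4$,

$$\mathsf{cost}(\mathcal B^*)\le Nn_X+Nk(B-3\gamma/4)\le Nk(B-\gamma/2).$$

Now let $\mathcal B$ be a candidate with no correct parent set. By acyclicity, at most one attribute of each label field has a keyed parent set. All costs are nonnegative, so Lemma 15(a) and (b) give

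$$\mathsf{cost}(\mathcal B)\ge Nk(B-\gamma/4)>(1+\epsilon)\,\mathsf{cost}(\mathcal B^*),$$

where we used $B<t+1$. Hence, in the planted world, the output contains a correct parent set with probability at least $2/3-o(1)$.

In the null world the output is independent of $s$. A fixed set is aligned with at most one $s'$, so it is correct with probability at most $K^{1-L}$. The output therefore contains a correct parent set with probability at most $nK^{1-L}=o(1)$.

Corollary 8 applies, with $k=O(\log K)$, and gives

$$pM\ge K^{1-2/L-o(1)}=N^{1-3/(L+1)-o(1)}.$$

This exceeds $N^{1-\delta}$ for all large $d$. □

## 6. Conclusion and Future Work

A given structure can be scored on a stream with very little memory. Finding a near-optimal one can require almost as much memory as the data set occupies, even with $N^{o(1)}$ passes. Since $n=\Theta(\log N)$, the bound is exponential in the number of attributes. It also shows that the factor $2^m$ in Theorem 4(b) cannot be replaced by $2^{(1-\delta)m}$ for any fixed $\delta>0$. In this respect, sampling is optimal for all three scores. The proof equally bounds the communication needed when the tuples are divided among a sufficiently large constant number of sites.

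The result is asymptotic and concerns the worst case. The value of $\epsilon$ given by the proof is exponentially small in $1/\delta$, and the constant in $n=\Theta(\log N)$ is very large. The hard structures have logarithmically many parents, as Theorem 4(b) shows they must. The hard data sets are independent samples, but they arrive sorted by source.

We do not know whether the bound persists when the tuples arrive in random order, or whether a single fixed $\epsilon$ already forces memory $N^{1-o(1)}$.

## References

Aldous, D., and Diaconis, P. 1987. Strong uniform times and finite random walks. *Advances in Applied Mathematics* 8:69–97.

Alon, N.; Matias, Y.; and Szegedy, M. 1999. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences* 58:137–147.

Ashikhmin, A.; Kramer, G.; and ten Brink, S. 2004. Extrinsic information transfer functions: Model and erasure channel properties. *IEEE Transactions on Information Theory* 50:2657–2673.

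Baraty, S., and Simovici, D. A. 2010. Large data sets, conditional entropy and the Cooper-Herskovitz Bayesian score. In *International Symposium on Artificial Intelligence and Mathematics*.

Boyer, R. S., and Moore, J. S. 1991. MJRTY: A fast majority vote algorithm. In *Automated Reasoning: Essays in Honor of Woody Bledsoe*. Kluwer.

Chakrabarti, A.; Cormode, G.; and McGregor, A. 2010. A near-optimal algorithm for estimating the entropy of a stream. *ACM Transactions on Algorithms* 6(3).

Chickering, D. M. 1996. Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*. Springer.

Cooper, G. F., and Herskovits, E. 1992. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning* 9:309–347.

Cormode, G.; Dickens, C.; and Woodruff, D. P. 2021. Subspace exploration: Bounds on projected frequency estimation. In *PODS*.

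Dagan, Y., and Shamir, O. 2018. Detecting correlations with little memory and communication. In *COLT*.

Friedman, N., and Goldszmidt, M. 1997. Sequential update of Bayesian network structure. In *UAI*.

Friedman, N., and Yakhini, Z. 1996. On the sample complexity of learning Bayesian networks. In *UAI*.

Hulten, G., and Domingos, P. 2002. Mining complex models from arbitrarily large databases in constant time. In *KDD*.

Lam, W., and Bacchus, F. 1994. Learning Bayesian belief networks: An approach based on the MDL principle. *Computational Intelligence* 10:269–293.

Li, Y., and Woodruff, D. P. 2016. On approximating functions of the singular values in a stream. In *STOC*.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

McGregor, A., and Vu, H. T. 2015. Evaluating Bayesian networks via data streams. In *COCOON*.

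Ozarow, L. H., and Wyner, A. D. 1984. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal* 63:2135–2157.

Verbin, E., and Yu, W. 2011. The streaming complexity of cycle counting, sorting by reversals, and other problems. In *SODA*.

Zhang, Y.; Tirthapura, S.; and Cormode, G. 2018. Learning graphical models from a distributed stream. In *ICDE*.
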